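# Combinatorial relaxations of the maximum directed cut problem: a weakly exponential lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Halperin and Zwick approximated the maximum directed cut problem within $\frac12$ by reducing a relaxation of it to bipartite matching, and asked what can be achieved without semidefinite programming. We consider relaxations built from linear constraints, perfect matching polytopes of general graphs, and polyhedra of arbitrary submodular functions. As in lower bounds for linear programs, the feasible region depends only on the number $n$ of vertices, and the input enters through the objective. We show that for every $\epsilon>0$ such a relaxation needs size $2^{n^{\Omega_\epsilon(1)}}$ to have ratio $\frac12+\epsilon$ for MAX DI-CUT or MAX CUT. A matching or submodular constraint is charged only for its dimension, although it may have no subexponential linear description. No symmetry or complexity assumption is made. The main tool is an approximate Jensen inequality for Lovász extensions under signed Sherali–Adams weights.

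## 1 Introduction

In the MAX CUT problem we are given an undirected graph and seek a set $S$ of vertices that maximizes the number of edges with exactly one end in $S$. In the MAX DI-CUT problem the graph is directed, and only the arcs leaving $S$ are counted.

The best known ratios come from semidefinite programming. They are $0.878$ for MAX CUT (Goemans and Williamson [GW95]) and $0.874$ for MAX DI-CUT (see Brakensiek, Huang, Potechin and Zwick [BHPZ23]). A recent preprint [Ope26a] shows that improving on the Goemans–Williamson constant is NP-hard.

Halperin and Zwick [HZ01] asked how much of this can be had without semidefinite programming. They identified the standard relaxation of MAX DI-CUT, whose ratio is $\frac12$ (Trevisan [Tre98]), with a fractional independent set problem in a line graph, and solved it by bipartite matching. Combinatorial optimization has much stronger tools, such as general matching, matroid intersection and submodular flows. Could a cleverer relaxation, based on these tools, do better than $\frac12$?

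For linear programs the answer is known. Charikar, Makarychev and Makarychev [CMM09] showed that $n^{\Omega_\epsilon(1)}$ rounds of the Sherali–Adams hierarchy are needed for ratio $\frac12+\epsilon$. Chan, Lee, Raghavendra and Steurer [CLRS16] deduced a quasi-polynomial lower bound for all linear relaxations, and Kothari, Meka and Raghavendra [KMR17] raised it to $2^{n^{\Omega_\epsilon(1)}}$.

These bounds do not cover the tools just listed. Rothvoß showed that the perfect matching polytope [Rot17] and some matroid polytopes [Rot13] themselves require linear programs of exponential size. For matching, the same has now been shown for semidefinite programs [Ope26b]. Avis and Tiwary [AT15] proposed a variant of extension complexity that discounts easy constraints, and Walter and Weltge [WW19] observed that radial cones separate the matching polytope from the cut polytope. Both works concern exact descriptions.

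Here we show that matching and submodular constraints do not help. For every $\epsilon>0$, a relaxation with such constraints and of size at most $2^{n^{c(\epsilon)}}$ gives value at least $1-\epsilon$ to a graph whose maximum cut has at most a $\frac12+\epsilon$ fraction of the edges (Theorem 7.3). The same gap holds for MAX DI-CUT. Thus the relaxation of [HZ01] has the best constant ratio among all such relaxations of size $2^{n^{o(1)}}$. The submodular functions are arbitrary and need not be computable. The result follows from a transfer theorem for all Boolean constraint satisfaction problems (Theorem 7.2).

As in [CLRS16, KMR17], the feasible region must be the same for all inputs on $n$ vertices. We make no claim about other kinds of algorithms. Spectral and random walk methods do beat $\frac12$ for MAX CUT [Tre12, KS11].

Matching constraints are removed by a short geometric argument in Section 3. Submodular constraints take up Sections 4–6. As in [CLRS16], we plant a small hard instance at a random location. Duality gives a certificate for each location, and we must prove Jensen's inequality for an average of these certificates with *signed* weights. We alternate two operations. The first splits off the parts of the certificate that depend heavily on the location of one vertex. What remains is spread out, much like the blockwise-dense distributions of [GLM+16, KMR17]. The second passes to a face of the polytope on which the remainder is much smaller. The main errors are charged to a Jensen gap that does not depend on the assignment. Conditioning on $r$ variables therefore does not multiply them by $2^r$, and $r$ can be a power of $n$.

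## 2 Preliminaries

**Relaxations.** An instance $I$ of a Boolean constraint satisfaction problem of arity $\kappa$ is a list of constraints, each on at most $\kappa$ variables. We let $val_I(x)$ be the fraction satisfied by $x\in\{\pm1\}^n$, and $opt(I)=\max_x val_I(x)$. A *copy* of $I$ is obtained by renaming its variables and adding unused ones.

Let $f$ be a real submodular function on the subsets of $E$, with $f(\emptyset)=0$. Write $z(S)=\sum_{a\in S}z(a)$. The *submodular polyhedron* and the *base polytope* of $f$ are
$$P(f)=\{z\in\mathbb R^E: z(S)\le f(S)\text{ for all }S\},\qquad B(f)=\{z\in P(f):z(E)=f(E)\}.$$

**Definition 2.1** *A* relaxation *on $n$ variables consists of a polyhedron $Q$, a point $w_x\in Q$ for each assignment $x$, and an affine function $\ell_I$ for each instance $I$, such that $\ell_I(w_x)=val_I(x)$. Its* value *on $I$ is $\sup_Q\ell_I$, and its* ratio *is the infimum of $opt(I)/\sup_Q\ell_I$.*

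*The relaxation is* combinatorial *if $Q$ is defined by linear equations and by constraints $A_j(w)\in P_j\subseteq\mathbb R^{E_j}$, where $A_j$ is affine and $P_j$ is a submodular polyhedron or the perfect matching polytope of a graph. Its* size *is $\sum_j|E_j|$.*

A linear inequality is a submodular constraint of size 1. The definition covers intersections of any number of matroid polytopes, and submodular flows. It also covers the relaxation of [HZ01], which has size $O(n^2)$ when written on the complete digraph.

**Base polytopes.** Let $B=B(f)$ and $N=|E|$. For $u\in\mathbb R^E$ and $z\in B$ put
$$h_B(u)=\max_{y\in B}\langle u,y\rangle,\qquad s(u,z)=h_B(u)-\langle u,z\rangle .$$
Thus $h_B$ is the Lovász extension of $f$. Let $B_u$ be the face of $B$ on which $\langle u,\cdot\rangle$ is maximal. The operations $\vee$, $\wedge$ and $|\cdot|$ act coordinatewise. Call $\varphi:\mathbb R^E\to\mathbb R$ *admissible* if it is convex, positively homogeneous, and satisfies $\varphi(u\vee v)+\varphi(u\wedge v)\le\varphi(u)+\varphi(v)$. We use the following standard facts (see Fujishige [Fuj05]).

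* **(F1)** The function $h_B$ is admissible, $h_B(1_S)=f(S)$, and $s(u,z)=\int_{\mathbb R}s(1_{\{u>t\}},z)\,dt$.
* **(F2)** For a chain $\emptyset=R_0\subseteq\dots\subseteq R_k=E$, the face on which all $z(R_j)=f(R_j)$ is the base polytope of the submodular function
$$f'(X)=\sum_j\big[f((X\cap R_j)\cup R_{j-1})-f(R_{j-1})\big].$$
The level sets of $u$ give the face $B_u$.
* **(F3)** If $z\in B\setminus B_u$, then $z+t(1_a-1_b)\in B$ for some $t>0$ and some $a,b$ with $u(a)>u(b)$.
* **(F4)** Base polytopes are closed under translations, products, nonempty intersections with boxes, and summing the coordinates within each class of a partition of $E$. Also, $P(f)=B(f)-\mathbb R_+^E$.

If $0\in B$, then $f\ge0$, $f(E)=0$ and $h_B(u)=\int f(\{u>t\})\,dt$. In this case both $f(S\cup S')$ and $f(S\cap S')$ are at most $f(S)+f(S')$.

A set $S$ is a *separator* of $B$ if $z(S)$ is constant on $B$. Separators are closed under complements and, being tight at every point of $B$, under unions and intersections.

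For a random vector $u$ with finitely many values and mean $\bar u$, the *Jensen gap* is
$$J(B,u)=\mathbb E\,h_B(u)-h_B(\bar u)\ \ge 0 .$$
It is unchanged when $B$ is translated. It is also unchanged when we subtract from $u$ a random vector that is constant on each class of a fixed partition into separators. If $B$ has $\ell_1$-diameter at most $\Delta$, and $v,v'$ have the same mean, then translating $B$ to contain $0$ gives
$$|J(B,v)-J(B,v')|\le\Delta\,\mathbb E\|v-v'\|_\infty. \tag{2.1}$$

**Local densities.** Expectations over $\{\pm1\}^m$ are uniform. A function $D:\{\pm1\}^m\to\mathbb R$ is *$r$-local* if $\mathbb E[D\mid y_S]\ge0$ whenever $|S|\le r$. Its Fourier coefficients then satisfy $|\hat D(S)|\le\mathbb E D$ for $|S|\le r$.

For $r\ge\kappa$, the Sherali–Adams value $SA_r(I)$ is the maximum of $\mathbb E[D\cdot val_I]$ over $r$-local $D$ with $\mathbb ED=1$. Dropping the Fourier coefficients of order above $r$, we may assume that $|D|\le(m+1)^r$.

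We fix $0<\gamma\le1$. Let $\mathcal N_iD=(1-\gamma)D+\gamma\,\mathbb E_{y_i}D$ and $\mathcal N=\prod_i\mathcal N_i$. These operators preserve the mean and $r$-locality, and do not increase $\max|D|$. Throughout, $q$ is an even integer that is sufficiently large in terms of $\gamma$.

## 3 A simple way to remove matching constraints

Ventura and Eisenbrand [VE03] gave a small linear description of the perfect matching polytope near a vertex. Approximations of the matching polytope by dilation about the origin are also known (see [Sin18]). We need an approximation by dilation about an arbitrary point.

**Lemma 3.1** *Let $P$ be the perfect matching polytope of a graph with $M$ edges, let $\bar z\in P$, and let $K\ge1$ be an integer. There is a polytope $P'\supseteq P$, the projection of a polyhedron with $(2M)^{O(K)}$ inequalities, such that $(Kz+\bar z)/(K+1)\in P$ for every $z\in P'$.*

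**Proof:** By Edmonds [Edm65], $P$ is described by nonnegativity, the degree equations, and $z(\partial U)\ge1$ for all odd vertex sets $U$. Here $\partial U$ is the set of edges leaving $U$. Write $\bar z$ as a convex combination of at most $M+1$ perfect matchings $F_i$. Call an odd set $U$ *light* if $|F_i\cap\partial U|\le K$ for some $i$. Define $P'$ by keeping the odd set inequalities only for light sets.

Let $z\in P'$. The constraints of $P'$ hold for both $z$ and $\bar z$. An odd set that is not light has $\bar z(\partial U)\ge K+1$. Hence $(Kz+\bar z)/(K+1)\in P$.

Fix $i$ and an odd set $W$ of at most $K$ vertices that contains no edge of $F_i$. Contract $W$ to a source, contract the $F_i$-partners of $W$ to a sink, and contract each remaining edge of $F_i$. The source–sink cuts of the resulting graph are light sets, and every light set arises in this way for some $i$ and $W$. Their inequalities hold if and only if the capacities $z$ admit a unit flow. This takes $O(M)$ inequalities for each pair $(i,W)$. ■

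A relaxation is in *base form* if $Q=\{w\in\mathcal A:z(w)\in B\}$, where $\mathcal A$ is an affine space, $z(\cdot)$ is affine, and $B$ is a base polytope.

**Theorem 3.2** *For every combinatorial relaxation of size $M\ge 1$ and every integer $K\ge1$, there is a relaxation in base form, with $N\le(2M)^{O(K)}$, whose value on every instance is at most $1+\frac1K$ times the original value.*

**Proof:** Let $\bar w=w_x$ for some fixed $x$. Apply Lemma 3.1 to each matching constraint, with $\bar z=A_j(\bar w)$. If $w$ satisfies the new constraints, then $(Kw+\bar w)/(K+1)\in Q$. As $\ell_I(\bar w)\ge0$, the value grows by a factor of at most $1+\frac1K$.

Only submodular constraints remain. Write each constraint $A(w)\in P(f)$ as $A(w)+y\in B(f)$, with new variables $0\le y(a)\le C$. Take $C$ so large that every $w_x$ extends to a feasible point. The upper bounds cannot increase the value. The condition $0\le y(a)\le C$ says that $(y(a),C-y(a))$ lies in a two-element base polytope. Now take the product of all these base polytopes. ■

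## 4 Splitting off the extreme values

A *half* is a subset of $[q]$ of size $q/2$. For a half $X$ and a sequence $\alpha_1,\dots,\alpha_q$, put
$$A_X\alpha=\frac{2(1-\gamma)}q\sum_{t\in X}\alpha_t+\frac\gamma q\sum_{t=1}^q\alpha_t .$$
The next lemma splits this average into an average of vectors without large entries and one small vector. It loses nothing.

**Lemma 4.1** *Given $u_1,\dots,u_q\in\mathbb R^E$, there are vectors $u'_1,\dots,u'_q$, and a vector $u^X$ for each half $X$, such that:*

*(i) $A_X\varphi(u)\ge A_X\varphi(u')+\varphi(u^X)$ for every admissible $\varphi$.*

*(ii) $|u'_t|\le\max_j|u_j|$ and $|u'_t|\le q^{1/4}\cdot\frac1q\sum_j|u_j|$.*

*(iii) $|u^X|\le2q^{-\gamma/8}\max_j|u_j|$.*

**Proof:** A list of vectors can be sorted in all coordinates at once by repeatedly replacing two vectors by their maximum and minimum. This does not increase the sum of their $\varphi$-values. Let $o_1\ge\dots\ge o_q$ be the result of sorting $u_1,\dots,u_q$.

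For $\ell\le q/2$ let $\ell'=q+1-\ell$ and $c^\ell_t=(u_t\wedge o_\ell)\vee o_{\ell'}$. Two applications of admissibility give
$$\varphi(u_t)+\varphi(o_\ell)+\varphi(o_{\ell'})\ge\varphi(c^\ell_t)+\varphi(u_t\vee o_\ell)+\varphi(u_t\wedge o_{\ell'}).$$
Sum this over $t\in Y$, where $Y=X$ or $Y=[q]$, and sort each of the lists $(u_t\vee o_\ell)_{t\in Y}$ and $(u_t\wedge o_{\ell'})_{t\in Y}$. In the first sorted list, all vectors but the top $\ell$ equal $o_\ell$. In the second, all but the bottom $\ell$ equal $o_{\ell'}$. Let $V(Y,\ell)$ be the list of these $2\ell$ extreme vectors. Then
$$\sum_{t\in Y}\varphi(u_t)+\ell\big(\varphi(o_\ell)+\varphi(o_{\ell'})\big)\ \ge\ \sum_{t\in Y}\varphi(c_t^\ell)+\sum_{v\in V(Y,\ell)}\varphi(v). \tag{4.1}$$
Note that $V([q],\ell)=(o_1,\dots,o_\ell,o_{\ell'},\dots,o_q)$. Sorting also gives
$$A_X\varphi(u)\ge\frac{2(1-\gamma)}q\sum_{t\in X}\varphi(u_t)+\frac\gamma q\sum_j\varphi(o_j). \tag{4.2}$$

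Let $\ell_0=\lceil q^{3/4}\rceil$ and $\tau_{\ell_0}=1$. For $\ell_0\le\ell\le q/2$ put $\pi_\ell=\gamma\tau_\ell/(2\ell)$ and $\tau_{\ell+1}=\tau_\ell-\pi_\ell$. The remaining weight is
$$\tau^*=\tau_{q/2+1}\le(2\ell_0/q)^{\gamma/2}\le2q^{-\gamma/8}.$$
For each such $\ell$, take (4.1) for $Y=X$ with weight $2(1-\gamma)\pi_\ell/q$, and for $Y=[q]$ with weight $\gamma\pi_\ell/q$. Add these inequalities, and add (4.2) with weight $\tau^*$.

The left side consists of $A_X\varphi(u)$ and of the terms $\varphi(o_\ell)$ and $\varphi(o_{\ell'})$, each with coefficient $(2-\gamma)\ell\pi_\ell/q$. On the right, the lists $V([q],\cdot)$ and (4.2) supply each of these terms with coefficient $\gamma\tau_\ell/q=2\ell\pi_\ell/q$, which is larger. After cancellation,
$$A_X\varphi(u)\ge\sum_\ell\pi_\ell A_X\varphi(c^\ell)+\sum_v\lambda_v\varphi(v),$$
where the vectors $v$ and the weights $\lambda_v\ge0$ do not depend on $\varphi$, and $|v|\le\max_j|u_j|$. Both (4.1) and (4.2) have the same total coefficient on their two sides, so $\sum_v\lambda_v=1-\sum_\ell\pi_\ell=\tau^*$.

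Put $u'_t=\sum_\ell\pi_\ell c_t^\ell$ and $u^X=\sum_v\lambda_vv$. This gives (i), (iii) and the first part of (ii). For the second part, $c_t^\ell$ lies between $o_{\ell'}$ and $o_\ell$, and both are at most $\frac1\ell\sum_j|u_j|$ in absolute value. ■

The functions $v\mapsto\pm v(a)$ and $v\mapsto|v(a)|$ are admissible, and the mean of $A_X$ over a random half is the plain average. Hence (i) also gives
$$A_Xu=A_Xu'+u^X,\qquad\sum_t|u'_t|\le\sum_t|u_t|,\qquad|u^X|\le\frac2q\sum_t|u_t|. \tag{4.3}$$

## 5 Passing to a face

Given a random vector $u$, we want a face on which elements that behave differently under $u$ lie in different separators. We first bound the distance from a point to a face.

**Lemma 5.1** *If $w\in\mathbb Z^E$ and $z\in B$, then $\|z-z'\|_1\le2s(w,z)$ for some $z'\in B_w$.*

**Proof:** Consider the points $z'=z+\sum t_{ab}(1_a-1_b)$ of $B$, where $t_{ab}\ge0$ and the sum is over pairs with $w(a)>w(b)$. They satisfy $\sum t_{ab}\le\langle w,z'-z\rangle\le s(w,z)$, so they form a compact set. By (F3), one that maximizes $\langle w,z'\rangle$ lies in $B_w$. ■

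The next lemma handles $k$ vectors with a loss that is linear in $k$. Its proof resembles Berkowitz's elimination of negations on a slice [Ber82], and its role is like that of Razborov's bound on submodular complexity measures [Raz92].

**Lemma 5.2** *Let $w_1,\dots,w_k\in\mathbb Z^E$, and partition $E$ according to the value of $(w_1(a),\dots,w_k(a))$. There is a face $B'$ of $B$, of which every class is a separator, such that each $z\in B$ is within $\ell_1$-distance $2(k+1)\sum_js(w_j,z)$ of $B'$.*

**Proof:** Let $w=\sum_jw_j$, $B^0=B_w$, $B^j=(B^{j-1})_{w_j}$ and $B'=B^k$. The level sets of every $w_j$ are separators of $B'$, and hence so are the classes.

Let $\Sigma=\sum_js(w_j,z)$. Then $s(w,z)\le\Sigma$. For every $y\in B^0$ we have $\sum_js(w_j,y)=\Sigma-\langle w,y-z\rangle\le\Sigma$. In particular $h_{B^{j-1}}(w_j)-\langle w_j,y\rangle\le\Sigma$ for each $j$. By Lemma 5.1 we can move $z$ into $B^0,\dots,B^k$ in turn, by at most $2\Sigma$ each time. ■

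For a random vector $u$, define the pseudometric $d(a,b)=\mathbb E|u(a)-u(b)|$.

**Lemma 5.3** *Let $e\in\mathbb R^E$ be 1-Lipschitz for $d$, with $\|e\|_\infty\le\Lambda$. Let $\sigma>0$, $k=\lceil4\ln N\rceil+2$ and $L=4k(k+1)\Lambda/\sigma$. There is a vector $\tilde e$ with $\|\tilde e-e\|_\infty\le\sigma$ such that, for every base polytope $B\subseteq\mathbb R^E$,*
$$h_B(L\bar u+\tilde e)+h_B(L\bar u-\tilde e)\le2L\,\mathbb E\,h_B(u).$$

**Proof:** Take a bounded interval containing all the entries of all the values of $u$. Take a Poisson process of pairs $(u,t)$ whose intensity is $1/\sigma$ times the product of the law of $u$ and Lebesgue measure on this interval. Let $w$ be the sum of the vectors $1_{\{u>t\}}$ over its points. By (F1) and subadditivity, $\mathbb E\,s(w,z)\le\mathbb E\,s(u,z)/\sigma$ for all $z\in B$.

Suppose that $d(a,b)\ge\sigma$. Then $w(a)-w(b)$ is a difference of independent Poisson variables, one of which has mean at least $\frac12$. So it has an independent summand that is, up to sign, Poisson with mean $\frac12$, and it vanishes with probability at most $\exp(-\frac12)$. Take independent copies $w_1,\dots,w_k$. With probability at least $1-N^2\exp(-k/2)\ge\frac12$, all the classes of Lemma 5.2 have diameter below $\sigma$. Condition on this event, which does not involve $B$.

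Let $\chi(a)$ be the value of $e$ at the first element of the class of $a$, and let $\tilde e$ be the conditional mean of $\chi$. Then $\|\tilde e-e\|_\infty\le\sigma$. The function $\langle\chi,\cdot\rangle$ is constant on the face of Lemma 5.2. So for $z,y\in B$,
$$\langle\chi,z-y\rangle\le2(k+1)\Lambda\sum_j\big(s(w_j,z)+s(w_j,y)\big).$$
Conditioning at most doubles the mean of the right side. Therefore
$$\langle\tilde e,z-y\rangle\le L\big(2\,\mathbb E\,h_B(u)-\langle\bar u,z+y\rangle\big).$$
Rearrange, and maximize over $z$ and $y$. ■

For $g\in\mathbb R^E$, a *random slicing along $g$* is the face given by the chain of sets $\{g\ge t\}$, $t\in\theta+\mathbb Z$, where $\theta$ is uniform in $[0,1)$. The *slices* $\{t\le g<t+1\}$ are separators of this face.

**Lemma 5.4** *Suppose that $0\in B$, and let $B'$ be a random slicing along $g$. Let $0\le\tau<\frac12$ and $\beta>0$.*

*(i) If $\|v/\beta-g\|_\infty\le\tau$ and $h_B(g)=0$, then $0\in B'$ and $(1-2\tau)h_B(v)\le\mathbb E\,h_{B'}(v)$.*

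*(ii) If $\|g+g'\|_\infty\le\tau$ and $\|v\|_\infty\le2\beta$, then*
$$(1-2\tau)h_B(v)\le\mathbb E\,h_{B'}(v)+4\beta\big(h_B(g)+h_B(g')\big).$$

**Proof:** Let $B'=B(f')$, with $f'$ as in (F2).

(i) We have $0\in B_g\subseteq B'$, so $f'\ge0$. Unless $\theta+\mathbb Z$ meets $[t/\beta-\tau,t/\beta+\tau]$, the set $X=\{v>t\}$ is comparable with every set of the chain, and then $f'(X)=f(X)$. Thus $\mathbb Ef'(X)\ge(1-2\tau)f(X)$. Integrate over $t$.

(ii) Fix $X\subseteq E$ and put $X_t=(X\cap\{g\ge t\})\cup\{g\ge t+1\}$. By (F2),
$$\mathbb Ef'(X)=\int f(X_t)\,dt-h_B(g).$$
Let $Y_t=X_t\cap\{g'>\tau-t-1\}$. Since $|g+g'|\le\tau$,
$$X\cap\{t\le g<t+1-2\tau\}\ \subseteq\ Y_t\ \subseteq\ X.$$
So for every $t_0$, the set $X$ is the union of the sets $Y_t$ with $t\in t_0+(1-2\tau)\mathbb Z$, and $f(X)$ is at most the sum of their values. Averaging over $t_0$,
$$(1-2\tau)f(X)\le\int f(Y_t)\,dt\le\int f(X_t)\,dt+h_B(g')=\mathbb Ef'(X)+h_B(g)+h_B(g').$$
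Apply this to $X=\{v>t\}$ and integrate over $-2\beta\le t\le2\beta$. ■

**Theorem 5.5** *Let $\ln N\le q^{0.002}$ and $\delta>0$. Let $u$ and $v$ be random vectors with the same mean $\bar u$, such that $\mathbb E|u(a)|\le\delta$ for all $a$, and always $\|v-\bar u\|_\infty\le q^{-0.22}\delta$. Then $B$ has a random face $B'$, independent of $u$ and $v$, with a partition of $E$ into separators of $B'$ of $d$-diameter at most $q^{-0.03}\delta$, such that, with $\eta=q^{-0.05}$,*
$$J(B,v)\le(1+\eta)\,\mathbb EJ(B',v)+\eta J(B,u),\qquad\mathbb EJ(B',u)\le(1+\eta)J(B,u).$$

**Proof:** Let $\beta=q^{-0.15}\delta$ and $\sigma=q^{-0.04}\delta$. Before each slicing we translate the current polytope so that $0$ is a point of it that maximizes $\langle\bar u,\cdot\rangle$. Then $h(\bar u)=0$, and its two Jensen gaps are $\mathbb E\,h(u)$ and $\mathbb E\,h(v)$.

Let $B^0$ be a random slicing of $B$ along $\bar u/\beta$. Lemma 5.4(i) gives
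$$(1-2q^{-0.07})J(B,v)\le\mathbb EJ(B^0,v),\qquad J(B^0,u)\le J(B,u). \tag{5.1}$$
On each slice $\{t\le\bar u/\beta<t+1\}$, subtract $\beta t$ from $u$ and $v$. This changes neither the Jensen gaps of $B^0$ and its faces, nor the distances within a slice. Now $0\le\bar u\le\beta$ and $\|v\|_\infty\le2\beta$, and the pseudometric $d$ of the new $u$ is at most $6\delta$.

Every $N$-point pseudometric embeds into $\ell_\infty$ of dimension $O(\log^2N)$ with distortion $O(\log N)$ (Bourgain [Bou85], Matoušek [Mat96]). So there are $k'=O(q^{0.004})$ 1-Lipschitz functions $e_j$, with $\|e_j\|_\infty\le6\delta$, such that
$$d(a,b)\le O(q^{0.002})\max_j|e_j(a)-e_j(b)|.$$
Lemma 5.3 gives vectors $\tilde e_j$, with $L=O(q^{0.044})$. Put
$$g_j=(L\bar u+\tilde e_j)/\sigma,\qquad g_j'=(L\bar u-\tilde e_j)/\sigma,\qquad\tau=2L\beta/\sigma=O(q^{-0.066}).$$
For $j=1,\dots,k'$, let $B^j$ be a random slicing of $B^{j-1}$ along $g_j$. We have $\|g_j+g_j'\|_\infty\le\tau$. By Lemma 5.3, the last term in Lemma 5.4(ii) is at most $4\tau J(B^{j-1},u)$.

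Apply Lemma 5.4(ii) to the values of $v$, and note that $h_{B^j}(\bar u)\le0$. Given $B^{j-1}$, we get
$$(1-2\tau)J(B^{j-1},v)\le\mathbb EJ(B^j,v)+4\tau J(B^{j-1},u). \tag{5.2}$$
Applying it to $\bar u$ gives $\mathbb E\,h_{B^j}(\bar u)\ge-4\tau J(B^{j-1},u)$. Since $h_{B^j}\le h_{B^{j-1}}$,
$$\mathbb EJ(B^j,u)\le(1+4\tau)J(B^{j-1},u). \tag{5.3}$$
Let $B'=B^{k'}$. As $k'\tau=O(q^{-0.062})$, the two claimed inequalities follow from (5.1)–(5.3).

Finally, take the common refinement of all the slicings. If $a$ and $b$ are in the same class, then $|\tilde e_j(a)-\tilde e_j(b)|\le\sigma+L\beta\le2\sigma$, and so $|e_j(a)-e_j(b)|\le4\sigma$, for all $j$. Hence $d(a,b)=O(q^{-0.038})\delta$. ■

## 6 A Jensen inequality for signed weights

Let $T=(t_1,\dots,t_m)$ be uniform in $[q]^m$. Let $x=(x^1,\dots,x^m)$, where the $x^i\in\{\pm1\}^q$ are independent and uniform among the vectors with sum zero. Put $x_T=(x^1_{t_1},\dots,x^m_{t_m})$. For each fixed $T$, this vector is uniform in $\{\pm1\}^m$.

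A *family* $u$ assigns a vector $u_T\in\mathbb R^E$ to each $T$. We also regard it as a random vector. Define
$$\|u\|_1=\max_a\mathbb E_T|u_T(a)|,\qquad\|u\|_\infty=\max_{a,T}|u_T(a)|,\qquad\|u\|=\sqrt{\|u\|_1\|u\|_\infty}.$$
For $D:\{\pm1\}^m\to\mathbb R$ with mean $\mu$, let $u^D_x=\mathbb E_T[D(x_T)u_T]$. Then $\mathbb E_xu_x^D=\mu\bar u$. We want to bound the *excess*
$$exc(B,u,D)=\mathbb E_x\,h_B(u^D_x)-\mu\,\mathbb E_T\,h_B(u_T).$$
It is invariant under translations of $B$. If $D\ge0$, it is nonpositive by Jensen's inequality.

In this section we assume that
$$0\le r\le m\le q^{\gamma/1000},\qquad\ln N\le q^{0.002}, \tag{6.1}$$
and that $D=\mathcal ND_0$, where $D_0$ is $r$-local and $|D_0|\le1$. For $\zeta=\pm1$, let $D_{i,\zeta}$ be obtained by setting $y_i=\zeta$ in $D_0$ and applying $\mathcal N$ to the other variables. Its mean $\mu_{i,\zeta}$ satisfies $\frac12\sum_\zeta\mu_{i,\zeta}=\mu$. Below, $X$ is a uniformly random half.

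**Lemma 6.1** *For every family $u$ there are a family $u^*$, and families $u^{i,X}$ indexed by the coordinates other than $i$, such that:*

*(i) $exc(B,u,D)\le exc(B,u^*,D)+\sum_i\frac12\sum_\zeta\mathbb E_X\,exc(B,u^{i,X},D_{i,\zeta})$.*

*(ii) $J(B,u)\ge J(B,u^*)+\sum_i\mathbb E_XJ(B,u^{i,X})$.*

*(iii) $\|u^{i,X}\|\le2q^{-\gamma/16}\|u\|$.*

*(iv) $\|u^*\|_\infty\le\|u\|_\infty$, and $\mathbb E\big[\,|u^*_T(a)|\ \big|\ T_S\big]\le q^{|S|/4}\|u\|_1$ for all $a$ and all $S\subseteq[m]$.*

**Proof:** Let $u^{(0)}=u$. For $i=1,\dots,m$, apply Lemma 4.1 to $u^{(i-1)}$ as a function of $t_i$, separately for each value of the other coordinates. This gives $u^{(i)}$ and $u^{i,X}$. Put $u^*=u^{(m)}$.

Let $X_\zeta=\{t:x^i_t=\zeta\}$. For any sequence $\alpha$, the definition of $\mathcal N_i$ gives
$$\frac1q\sum_tD(x^i_t,y_{-i})\,\alpha_t=\frac12\sum_\zeta D_{i,\zeta}(y_{-i})\,A_{X_\zeta}\alpha .$$
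By (4.3), therefore,
$$(u^{(i-1)})^D_x=(u^{(i)})^D_x+\frac12\sum_\zeta(u^{i,X_\zeta})^{D_{i,\zeta}}_{x^{-i}}. \tag{6.2}$$
Averaging Lemma 4.1(i) over $X$ and the other coordinates gives
$$\mathbb E\,h_B(u^{(i-1)})\ge\mathbb E\,h_B(u^{(i)})+\mathbb E_X\mathbb E\,h_B(u^{i,X}). \tag{6.3}$$

Each $X_\zeta$ is a uniform half, independent of $x^{-i}$. Apply $h_B$ to (6.2), use subadditivity, take expectations, and subtract $\mu\ge0$ times (6.3). Summing over $i$ proves (i). In the same way, (ii) follows from (6.3) and the identity $\bar u^{(i-1)}=\bar u^{(i)}+\mathbb E_X\bar u^{i,X}$.

By Lemma 4.1(ii) and (4.3), neither $\|u^{(i)}\|_1$ nor $\|u^{(i)}\|_\infty$ increases with $i$. Also $\|u^{i,X}\|_1\le2\|u\|_1$ and $\|u^{i,X}\|_\infty\le2q^{-\gamma/8}\|u\|_\infty$. This proves (iii).

For (iv), let $\mathbb E_i$ average over $t_i$. We have
$$|u^{(i)}|\le q^{1/4}\,\mathbb E_i|u^{(i-1)}|,\qquad\mathbb E_i|u^{(i)}|\le\mathbb E_i|u^{(i-1)}|.$$
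The operators $\mathbb E_i$ are monotone and commute. For $i=m,\dots,1$, use the first inequality if $i\in S$ and the second otherwise. ■

**Lemma 6.2** *Let $p=q^{0.01}$ and $Z=\|(u^*)^D_x-\mu\bar u^*\|_\infty$. Then*
$$(\mathbb E_xZ^p)^{1/p}\le q^{-0.23}\,(\mu+q^{-0.24r})\,\|u\|_1 .$$

**Proof:** Let $\delta=\|u\|_1$. Coordinate $a$ of the difference is $\sum_{S\ne\emptyset}\hat D(S)Y_S$, where
$$Y_S=\mathbb E_T\Big[u_T^*(a)\prod_{i\in S}x^i_{t_i}\Big].$$
Generate each $x^i$ by choosing a random pairing of $[q]$ and giving opposite random signs to the two members of each pair. Given the pairings, $Y_S$ is a multilinear polynomial of degree $|S|$ in independent signs. It has $(q/2)^{|S|}$ coefficients, each at most $(2q^{-3/4})^{|S|}\delta$ in absolute value by Lemma 6.1(iv). Its $L_2$ norm is thus at most $(\sqrt2\,q^{-1/4})^{|S|}\delta$. By hypercontractivity (see [O'D14]), its $L_p$ norm is at most $p^{|S|/2}$ times this.

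Let $\xi=m\sqrt{2p}\,q^{-1/4}\le q^{-0.24}$. We have $|\hat D(S)|\le\mu$ for $|S|\le r$, and $|\hat D(S)|\le1$ always. So each coordinate has $L_p$ norm at most $2\xi(\mu+\xi^r)\delta$. Taking the maximum over $a$ costs a factor $N^{1/p}\le2$. ■

**Theorem 6.3** *Assume (6.1), and let $D=\mathcal ND_0$ have mean $\mu$, where $D_0$ is $r$-local and $|D_0|\le1$. For every base polytope $B$ of $\ell_1$-diameter at most $\Delta$ and every family $u$,*
$$exc(B,u,D)\le rq^{-0.04}\,\mu\,J(B,u)+q^{-\gamma r/100}\,\Delta\,\|u\| .$$

**Proof:** Write $\theta_r=rq^{-0.04}\le1$, $\rho=q^{-\gamma/100}$ and $\delta=\|u\|_1\le\|u\|$. We may assume that $0\in B$ and $\delta>0$. We use induction on $r$. If $r=0$, the excess is at most $\mathbb E_x\,h_B(u^D_x)\le\Delta\delta$.

Let $r\ge1$ and apply Lemma 6.1. Fixing one variable of $D_0$ leaves an $(r-1)$-local function. By induction and Lemma 6.1(ii) and (iii), the sum over $i$ in Lemma 6.1(i) is at most
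$$\theta_{r-1}\,\mu\big(J(B,u)-J(B,u^*)\big)+2mq^{-\gamma/16}\rho^{r-1}\Delta\|u\| .$$
As $2mq^{-\gamma/16}\le\rho/2$, it remains to show that
$$exc(B,u^*,D)\le\theta_r\,\mu\,J(B,u^*)+\tfrac12\rho^r\Delta\|u\|. \tag{6.4}$$
Consider two cases.

*Case 1: $\mu\le q^{-0.24r}$.* Since $\mu\,\mathbb E\,h_B(u^*)\ge h_B(\mu\bar u^*)$, the excess is at most $\Delta\,\mathbb EZ\le\Delta\delta q^{-0.24r}$. This gives (6.4).

*Case 2: $\mu>q^{-0.24r}$.* The random vector $v=(u^*)_x^D/\mu$ has mean $\bar u^*$, and
$$exc(B,u^*,D)=\mu\big(J(B,v)-J(B,u^*)\big).$$
By Lemma 6.2, $\|v-\bar u^*\|_\infty$ has $L_p$ norm at most $M=2q^{-0.23}\delta$. Replace $v$ by $\bar u^*$ whenever $\|v-\bar u^*\|_\infty>2M$, and then add a fixed vector to restore the mean. Each of these two changes has expected sup norm at most $2^{1-p}M$. The result $v'$ satisfies
$$\|v'-\bar u^*\|_\infty\le3M\le q^{-0.22}\delta,\qquad\mathbb E\|v-v'\|_\infty\le2^{-p}\delta .$$
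Apply Theorem 5.5 to $u^*$ and $v'$. Using (2.1) for $B$ and for $B'$, we get
$$J(B,v)\le(1+\eta)\,\mathbb EJ(B',v)+\eta J(B,u^*)+3\cdot2^{-p}\Delta\delta. \tag{6.5}$$

Fix $B'$ and its partition. Choose a representative in each class, and let $u^\circ_T(a)=u_T^*(a)-u^*_T(b)$, where $b$ represents the class of $a$. Then $\|u^\circ\|_1\le q^{-0.03}\delta$ and $\|u^\circ\|_\infty\le2\|u\|_\infty$. The vectors subtracted are constant on separators, so $J(B',u^\circ)=J(B',u^*)$ and $J(B',(u^\circ)_x^D/\mu)=J(B',v)$. The induction hypothesis for $B'$ and $u^\circ$ gives
$$\mu J(B',v)\le(1+\theta_{r-1})\,\mu\,J(B',u^*)+\sqrt2\,q^{-0.015}\rho^{r-1}\Delta\|u\| .$$
Substitute this in (6.5), and use $\mathbb EJ(B',u^*)\le(1+\eta)J(B,u^*)$ and $\mu\le 1$. This gives
$$exc(B,u^*,D)\le(\theta_{r-1}+7\eta)\,\mu\,J(B,u^*)+\big(3q^{-0.015}\rho^{r-1}+3\cdot2^{-p}\big)\Delta\|u\| .$$
Now (6.4) follows, since $7\eta\le q^{-0.04}$, $\rho\ge q^{-0.01}$, $r\le q^{0.001}$ and $p=q^{0.01}$. ■

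## 7 A weakly exponential lower bound

The numbers that define a relaxation may be arbitrarily large. The next lemma removes the dependence on $\Delta\|u\|$.

**Lemma 7.1** *Assume (6.1). Let $z_x\in B$ and $u_T\in\mathbb R^E$ satisfy $s(u_T,z_x)\le1$ for all $T$ and $x$. Let $D_0$ be $r$-local, with $\mathbb ED_0=1$ and $|D_0|\le H$, and let $D=\mathcal ND_0$. Then*
$$\mathbb E_{x,T}\big[D(x_T)\,s(u_T,z_x)\big]\ge-rq^{-0.04}-2HN^6q^{-\gamma r/100}.$$

**Proof:** Let $\psi(S)=\max_xs(1_S,z_x)$. Both $\psi(S\cup S')$ and $\psi(S\cap S')$ are at most $\psi(S)+\psi(S')$. For $a\ne b$, let $S_{ab}$ minimize $\psi$ among the sets that contain $a$ but not $b$. Put
$$\lambda(S)=\max\{\psi(S_{ab}):a\in S,\ b\notin S\},\qquad\lambda(\emptyset)=\lambda(E)=0 .$$
As $S=\bigcup_{a\in S}\bigcap_{b\notin S}S_{ab}$, we have $\lambda(S)\le\psi(S)\le N^2\lambda(S)$.

Up to a multiple of $1_E$, each $u_T$ is a positive combination $\sum_j\alpha_j1_{S_j}$ of fewer than $N$ level sets. By (F1), $s(u_T,z)=\sum_j\alpha_js(1_{S_j},z)$, and hence $\alpha_j\psi(S_j)\le1$. The function $\lambda$ has at most $N^2$ positive values $c$. For each of them, let $u^c_T$ be the sum of the terms with $\lambda(S_j)=c$. Then
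$$\|u^c\|_\infty\le N/c,\qquad s(u_T,z_x)=\sum_cs(u_T^c,z_x).$$

Fix $c$. The sets with $\lambda(S)\le c$ are closed under unions and intersections. Call two elements equivalent if none of these sets separates them. Each class is a difference $S\setminus S'$ of two such sets with $S'\subseteq S$. So the sum of $z_x$ over a class varies with $x$ within an interval of length $2N^2c$.

Sum the coordinates of $B$ within classes, and intersect the result with the product of these intervals. By (F4), we obtain a base polytope $B^c$ of diameter at most $2N^3c$ that contains the image of every $z_x$. The vectors $u^c_T$ are constant on classes, so they form a family for $B^c$, and $h_{B^c}(u_T^c)\le h_B(u^c_T)$. Consequently
$$\mathbb E\big[D(x_T)s(u^c_T,z_x)\big]=\mathbb E\,h_B(u^c_T)-\mathbb E\langle(u^c)_x^D,z_x\rangle\ge-exc(B^c,u^c,D).$$
Moreover, for any $x$,
$$\sum_cJ(B^c,u^c)\le\sum_c\mathbb E_T\,s(u_T^c,z_x)\le1 .$$
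Apply Theorem 6.3 to $D/H$, with $\Delta\|u^c\|\le2N^4$. Multiply by $H$ and sum over $c$. ■

**Theorem 7.2** *For every $0<\epsilon<1$ and $\kappa\ge1$ there are $\alpha>0$ and $m_0$ with the following property. Let $I$ be an instance, on $m\ge m_0$ variables, of a Boolean constraint satisfaction problem of arity $\kappa$. Let $\kappa\le r\le m$ and $n\ge m^{1/\alpha}$. Then every combinatorial relaxation of the problem on $n$ variables, of size at most $n^{\alpha r}$, has value at least $SA_r(I)-\epsilon$ on some copy of $I$.*

**Proof:** Let $\gamma=\epsilon/(3\kappa)$, and let $q$ be the largest even integer not exceeding $n/m$. Apply Theorem 3.2 with $K=\lceil3/\epsilon\rceil$. It suffices to find a copy on which the new relaxation has value at least $SA_r(I)-\frac{2\epsilon}3$. If $\alpha$ is small enough and $m_0$ is large enough, then $q\ge\sqrt n$ is large and
$$m+1\le q^{\gamma/1000},\qquad N\le q^{\gamma r/1000}.$$
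In particular (6.1) holds.

Arrange $mq$ of the variables in $m$ blocks of size $q$, and set the others to $+1$. For $T\in[q]^m$, let $I_T$ be the copy of $I$ that uses variable $t_i$ of block $i$. Then $val_{I_T}(x)=val_I(x_T)$. Let $C$ be the largest value of the relaxation on these copies. We may assume that $C\le1$.

By linear programming duality, for each $T$ there is a vector $u_T$ such that
$$\ell_{I_T}(w)+h_B(u_T)-\langle u_T,z(w)\rangle$$
equals a constant $C_T\le C$ on $\mathcal A$. With $z_x=z(w_x)$, this reads
$$s(u_T,z_x)=C_T-val_I(x_T)\le1 .$$
Let $D_0$ attain $SA_r(I)$, with $|D_0|\le(m+1)^r\le q^{\gamma r/1000}$. Lemma 7.1 gives
$$C-\mathbb E[\mathcal ND_0\cdot val_I]\ge-rq^{-0.04}-2q^{-3\gamma r/1000}\ge-\epsilon/3 .$$

The operator $\mathcal N$ is self-adjoint. Applied to the indicator of a constraint, it changes its value by at most $\kappa\gamma$ at each point, and introduces no new variables. On the variables of one constraint, $D_0$ induces a probability distribution. Hence $\mathbb E[\mathcal ND_0\cdot val_I]\ge SA_r(I)-\kappa\gamma$, and $C\ge SA_r(I)-\frac{2\epsilon}3$. ■

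**Theorem 7.3** *For every $0<\epsilon<1$ there is $c>0$ such that the following holds for all large $n$.*

*(i) Every combinatorial relaxation of MAX CUT on $n$ vertices, of size at most $2^{n^c}$, has value at least $1-\epsilon$ on some graph $G$ with $opt(G)\le\frac12+\epsilon$.*

*(ii) Every combinatorial relaxation of MAX DI-CUT on $n$ vertices, of size at most $2^{n^c}$, has value at least $\frac12(1-\epsilon)$ on some digraph $G$ with $opt(G)\le\frac12(\frac12+\epsilon)$.*

**Proof:** By [CMM09] (see also [CLRS16, Remark 2.5]), there is $0<c'\le1$ such that, for all large $m$, some graph $G_0$ on $m$ vertices has $opt(G_0)\le\frac12+\epsilon$ and $SA_r(G_0)\ge1-\frac\epsilon2$, where $r=\lfloor m^{c'}\rfloor$. Apply Theorem 7.2 with $\kappa=2$, error $\frac\epsilon2$ and $m=\lfloor n^\alpha\rfloor$. Since $n^{\alpha r}\ge2^{n^c}$ for $c=\alpha c'/2$, this proves (i).

For (ii), replace each edge of a graph by two opposite arcs. For every set $S$, the fraction of arcs leaving $S$ is half the fraction of edges cut by $S$. Doubling the objective therefore turns a relaxation of MAX DI-CUT into a relaxation of MAX CUT of the same size. ■

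## 8 Further results

Theorem 7.2 applies to other Sherali–Adams lower bounds as well.

**Theorem 8.1** *For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, no combinatorial relaxation on $n$ variables of size at most $2^{n^c}$ has ratio at least $\frac78+\epsilon$ for MAX 3-SAT, or at least $\frac12+\epsilon$ for MAX 3-XOR.*

**Proof:** We may assume that $\epsilon<1$. By Grigoriev [Gri01] and Schoenebeck [Sch08], for all large $m$ there are instances on $m$ variables with optimum at most $\frac78+\frac\epsilon4$ and $\frac12+\frac\epsilon4$, respectively, and with $SA_r=1$ for some $r=\Omega_\epsilon(m)$. Apply Theorem 7.2 with $\kappa=3$, error $\frac\epsilon4$ and $m=\lfloor n^\alpha\rfloor$. ■

The exponent in Theorem 7.3(i) must depend on $\epsilon$. Hopkins, Schramm and Trevisan [HST20] showed that for every $c>0$, linear programs of size $2^{n^c}$ achieve a ratio for MAX CUT that exceeds $\frac12$ by a positive constant. Together with Theorem 7.3, this determines the form of the threshold. A constant ratio above $\frac12$ is possible at size $2^{n^c}$ for every fixed $c>0$, and impossible at size $2^{n^{o(1)}}$, whether or not matching and submodular constraints are allowed.

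## 9 Concluding remarks

We showed that the ratio $\frac12$, which bipartite matching already gives for MAX DI-CUT, cannot be improved by a constant with any combinatorial relaxation of size $2^{n^{o(1)}}$, in the sense of Definition 2.1. Two natural kinds of constraints are not covered by our proof. The first is $z(S)\le t\,f(S)$, where $t$ is also a variable. The second is the polar constraint $h_B(u)\le t$, which arises in submodular minimization. It would be interesting to know whether a weakly exponential lower bound holds for them as well.
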